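\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\sgn}{sgn}

\title{$\eps$-Weakened Robustness Is PP-Complete for a Single Linear Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier is $\eps$-weakened robust at a point if a random perturbation of that point is misclassified with probability below $\eps$. Huang et al.\ proved that deciding this property is PP-complete for discrete inputs, using $\eps=1/2$ and an unbounded number of ReLUs. We prove that it is PP-complete under many-one reductions already for a binary linear classifier on real inputs in an $\ell_\infty$ ball, for every fixed rational $\eps\in(0,1)$ other than $1/2$. This is a case of a complete dichotomy. Fix $\eps$, the number of hidden neurons, the number of labels, and a compactly supported rational piecewise polynomial density for the noise in each coordinate. The problem is in P if the classifier is binary and linear, the density is symmetric and $\eps=1/2$. In every other case it is PP-complete. We also classify the problem on pixel grids, prove hardness for truncated Gaussian noise, and show that binary linear classifiers are tractable on $\ell_1$ and $\ell_2$ balls.
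\end{abstract}

\noindent\textbf{Keywords:} neural network, probabilistic robustness, PP-completeness, volume, dichotomy

\section{Introduction}

Safety requirements for a classifier often allow a small failure rate. To model them, Huang, Yang, Liu, Jia, Ma and Zhang \cite{Huang} introduced \textbf{$\eps$-weakened robustness} ($\eps$-robustness for short): the misclassified points must make up less than an $\eps$ fraction of a given norm ball. The fraction is taken by counting when inputs are discrete and by volume when they are real. Their main theorem says that the decision problem is PP-complete. Its proof treats discrete inputs, sets $\eps=1/2$, and simulates a CNF formula with one ReLU per clause.

That proof does not tell us where the difficulty comes from. In applications $\eps$ is a small constant prescribed in advance, and the noise is usually continuous. One might also hope to make exact verification feasible by using a very small model. Conventional robustness of a linear classifier, for example, is decided by comparing its margin with a dual norm.

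We show that the problem stays PP-complete when all three restrictions are imposed together. For instance, it is PP-complete to decide, given rational $w$ and $t$, whether
\[
 \mathrm{Vol}\{x\in[0,1]^n : w\cdot x\le t\}>0.99 .
\]
Our results are the following.
\begin{itemize}
\item For real inputs we classify the problem for every fixed $\eps$, every fixed number of hidden neurons and labels, and every rational piecewise polynomial noise density of compact support. One family of cases is in P and all the others are PP-complete (Theorem~\ref{main}).
\item For pixel grids we obtain the same classification for dyadic $\eps$, except that the exceptional case is NP-complete (Theorem~\ref{grid}).
\item Hardness for linear classifiers extends to truncated Gaussian noise (Corollary~\ref{gauss}). On real $\ell_1$ and $\ell_2$ balls their problem is in P (Proposition~\ref{norms}).
\end{itemize}

\section{Preliminaries}

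Rational numbers are written in binary. Hardness refers to deterministic polynomial-time many-one reductions unless we say otherwise. We write $y_+=\max(y,0)$.

\subsection{Neural Networks and $\eps$-Robustness}

A network has $n$ inputs, rational weights, $k$ hidden ReLU neurons and $m$ affine outputs. Each neuron may read the inputs and all earlier hidden neurons. The prediction $F(x)$ is the least index of a largest output. When $m=2$ we describe the network by a \emph{score} $g$, with $F(x)=1$ exactly when $g(x)\ge0$. A \emph{linear classifier} is the case $k=0$, $m=2$.

\begin{definition}[\cite{Huang}]
Given a network, a set $\Omega$ of acceptable labels, a point $x_*\in\mathbb D^n$ and a radius $r>0$, let $X$ be uniform on $B_p(x_*,r)\cap\mathbb D^n$ and put $\rho=\Pr[F(X)\in\Omega]$. The \textbf{$\eps$-robustness decision problem} asks whether $\rho>1-\eps$.
\end{definition}

We also consider the problem \emph{with noise density $f$}, in which $X=x_*+r(X_1,\dots,X_n)$ and the $X_i$ are independent with density $f$. The uniform density on $[-1,1]$ gives the case $\mathbb D=\R$, $p=\infty$. For real inputs we absorb $x_*$ and $r$ into the weights. All our hard instances have $\Omega=\{1\}$.

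Our reductions start from subset sum. Given positive integers $w_1,\dots,w_s$ and a target $T$, let $S$ be the number of subsets with sum $T$. This function is \#P-complete under parsimonious reductions (see \cite[Proposition 2]{HK}). So it is PP-complete to decide whether $S\ge K$ for a given $1\le K\le 2^s$. Since PP is closed under complement, deciding $S<K$ is PP-complete too. By adding an item larger than $T$ we may assume that $s$ is even.

\subsection{Spline Densities}

\begin{definition}
A \emph{spline density} is a compactly supported probability density that is piecewise polynomial, with rational coefficients and finitely many rational breakpoints. Its \emph{knots} are the points at which the polynomial changes. A density is \emph{symmetric} if it is symmetric about its mean.
\end{definition}

Let $\K$ be the set of knots of $f$. After a rational affine change of variable, which the weights absorb, \emph{the two smallest knots are $0$ and $1$}. Then $f$ vanishes to the left of $0$ and is continuous and positive on some interval $(0,\eta)$. For $j\ge1$ let $J_{\kappa,j}$ be the jump of $f^{(j-1)}$ at $\kappa$. Let $\alpha_\kappa$ be the least $j$ with $J_{\kappa,j}\neq0$. Fix $C\ge1$ such that
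\begin{equation}\label{constants}
 \|f\|_\infty\le C,\qquad |J_{\kappa,j}|\le C^j j!,\qquad |J_{\kappa,\alpha_\kappa}|\ge 1/C .
\end{equation}
For the uniform density, the next lemma is the classical formula for a slice of the cube \cite{MM}.

\begin{lemma}\label{vertex}
Let $g(x)=t-c\cdot x$ with all $c_i\ne0$, and write $|j|=\sum_i j_i$. Then
\begin{equation}\label{formula}
 \Pr[g(X)\ge0]=\sum_{\kappa\in\K^n}\ \sum_{j\in\Z_{\ge1}^n}
 \Bigl(\prod_{i=1}^n \frac{J_{\kappa_i,j_i}}{c_i^{\,j_i}}\Bigr)\frac{g(\kappa)_+^{|j|}}{|j|!}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\phi_0$ be the indicator of $[0,\infty)$ and let $\phi_d(y)=y_+^d/d!$ for $d\geq1$. For a scalar $c\neq0$ we have $\phi_d(t-cx)=-c^{-1}\frac{d}{dx}\phi_{d+1}(t-cx)$ almost everywhere. Repeated integration by parts on the pieces of $f$ gives
\[
 \int f(x)\phi_d(t-cx)\,dx=\sum_{\kappa\in\K}\sum_{j\ge1}J_{\kappa,j}\,c^{-j}\phi_{d+j}(t-c\kappa).
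\]
Apply this to $\E\,\phi_0(g(X))$, one coordinate at a time.
\end{proof}

\section{Limitations of the Known Reductions}\label{limits}

Dyer and Frieze \cite{DF} proved that computing the volume of a cube cut by a halfspace is \#P-hard. They evaluate the volume at many offsets and recover a count by interpolation. This gives hardness for linear classifiers under Turing reductions, with $\eps$ changing from one query to the next. Three obstacles stand between that argument and a many-one reduction with fixed $\eps$.

First, the count $S$ appears in \eqref{formula} only as the jump of a high derivative. It lies on top of a polynomial whose coefficients are themselves hard to compute. A finite difference of order greater than the degree removes this polynomial, but with a single query the finite difference must be built into the classifier. Each input used for that purpose raises the degree by at least one. The usual difference operator gains one order per input, so it never catches up.

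Second, the reduction must compute all remaining contributions to $\rho$, with an error smaller than the exponentially small signal that carries $S$.

Third, these contributions must add up to the prescribed number $1-\eps$. Fixing a threshold can destroy hardness. Akmal and Williams \cite{AW} showed that the fraction of satisfying assignments of a 3-CNF formula can be compared with any fixed rational in polynomial time, although computing it is \#P-hard.

\section{$\eps$-Weakened Robustness of Small Networks}

In this section $\eps$, $k$ and $m$ are constants. The dimension, the weights, the label set and the ball form the input.

\subsection{Computational Complexity}

\begin{theorem}\label{main}
Fix $k\ge0$, $m\ge2$, a rational $\eps\in(0,1)$ and a spline density $f$. If $(k,m,\eps)=(0,2,1/2)$ and $f$ is symmetric, the $\eps$-robustness decision problem with noise density $f$ is in P. Otherwise it is PP-complete.

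In particular, for $\mathbb D=\R$ and $p=\infty$, the problem is PP-complete for linear classifiers at every fixed rational $\eps\ne1/2$.
\end{theorem}

For the counting measure we follow \cite{Huang} in taking $\eps$ to have a finite binary expansion.

\begin{theorem}\label{grid}
Fix $k\ge0$, $m\ge2$, a dyadic $\eps\in(0,1)$ and $\mathbb D=\{0,\dots,G-1\}$ with $G\ge2$, and let $p=\infty$. If $(k,m,\eps)=(0,2,1/2)$, the $\eps$-robustness decision problem is NP-complete. Otherwise it is PP-complete.
\end{theorem}

Here is the outline of the proof of Theorem~\ref{main}. An $h\times h$ Vandermonde determinant supplies a finite difference of order $\binom h2$ from only $O(h\log^3h)$ bits, which removes the first obstacle. We keep $h$ constant and chain many copies, so that dynamic programming removes the second. For the third we attach a constant number of inputs, one of which has an adjustable weight. A rigidity argument shows that this can fail only for symmetric noise at $\eps=1/2$.

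Section~\ref{method} gives this reduction. Section~\ref{algs} treats the exceptional case, and Section~\ref{ext} shows that one ReLU or one more label makes it hard. Membership in PP and the more elementary Theorem~\ref{grid} are proved in the appendices.

\section{Methodology}\label{method}

\subsection{Controlling the Baseline}

A list of affine forms in ordered variables is \emph{$\omega$-narrow} if, for every $i$, at most $\omega$ of the first $i$ variables occur in a form that also contains a variable of index greater than $i$.

\begin{lemma}\label{dp}
Fix $\omega$ and a finite set $\K\subset\Q$. Suppose we are given an $\omega$-narrow list $L_1,\dots,L_e$ of rational affine forms, a further rational affine form $g$, polynomials $A_{i,\kappa}\in\Q[u]$ as coefficient lists, and an integer $D\ge0$ in unary. Then
\[
 \sum_{\kappa} g(\kappa)^D\prod_{i=1}^nA_{i,\kappa_i}(u)
\]
can be computed in polynomial time for each of two ranges of summation: the points of $\K^n$ at which all $L_l$ vanish, and those at which the last nonzero $L_l$ is positive.
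\end{lemma}
\begin{proof}
Read the coordinates in order. The state after $i$ steps records the values of the at most $\omega$ variables already read that occur in unfinished forms. It also records the largest index of a finished form with nonzero value, if there is one, and the sign of that value. There are $O(e)$ states, and a state together with the next coordinate determines the next state.

Let $g_i$ consist of the constant term and the first $i$ linear terms of $g$. For each state and each $0\le D'\le D$, store the sum of $g_i^{D'}\prod_{i'\le i}A_{i',\kappa_{i'}}(u)$ over the prefixes leading to that state. The binomial theorem updates these sums. All coefficients have a common denominator of polynomial length, and their magnitudes are at most exponential. Finally, add the entries of the required states.
\end{proof}

\subsection{Reduction to a Sum of Truncated Powers}

In the next lemma the exponent grows with the number of bits used. This reflects the first obstacle of Section~\ref{limits}.

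\begin{lemma}\label{powers}
Fix an integer $\alpha\ge1$ and an even integer $\beta\ge0$. From a subset sum instance with $S$ solutions one can compute in polynomial time an even number $B$, integer affine forms $E_1,\dots,E_e,\ell$ in $B$ variables, and an integer $\Psi$, such that
\[
 \sum_{b\in\mathrm{Sol}}\ell(b)_+^{\,d}=\Psi+S,\qquad d=\alpha B+\beta,
\]
where $\mathrm{Sol}=\{b\in\{0,1\}^B:E_1(b)=\dots=E_e(b)=0\}$. The list $E_1,\dots,E_e$ is $O(1)$-narrow, and each $E_l$ has at most four variables and bounded coefficients.
\end{lemma}
\begin{proof}
\emph{A difference operator.} Let $h$ be a power of two. For a permutation $\pi$ of $\{0,\dots,h-1\}$ put
\[
 \theta(\pi)=\tfrac12\sum_i(i-\pi(i))^2=\sum_i i^2-\sum_i i\,\pi(i).
\]
This is an integer in $[0,h^3]$, and it vanishes only at the identity. By the Vandermonde formula,
\[
 Q(z):=\sum_\pi\sgn(\pi)z^{\theta(\pi)}=z^{\sum_i i^2}\prod_{i<j}(z^{-j}-z^{-i}).
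\]
Thus $Q(0)=1$, and $Q$ vanishes to order $\binom h2$ at $z=1$. Write $Q(z)^R=\sum_jq_jz^j$ for an integer $R$ to be chosen. Applying powers of $z\,d/dz$ at $z=1$ gives
\begin{equation}\label{kill}
 q_0=1,\qquad \sum_jq_jP(j)=0\quad\text{for every polynomial $P$ with }\deg P<R\tbinom h2 .
\end{equation}

\emph{Encoding it with few bits.} Consider a circuit whose inputs are $h$ numbers $\pi(0),\dots,\pi(h-1)$ of $\log_2h$ bits each, and two signs $\sigma,v\in\{\pm1\}$, each stored in one bit. It outputs a bit saying whether $\pi$ is a permutation. If so, it also outputs $v'=v\sgn(\pi)$ and the binary digits of $h^3+\sigma\theta(\pi)$.

Such a circuit needs only $O(h\log^3h)$ NAND gates. Indeed, Batcher's network \cite{Batcher} sorts with $O(h\log^2h)$ comparators. We check that the sorted list is $0,\dots,h-1$ and take the parity of the swaps performed. The arithmetic for $\theta$ costs $O(h\log^2h)$ gates.

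A gate $z=\mathrm{NAND}(x,y)$ is expressed by the equation $x+y+2z=2+u$, with one new bit $u$ that is uniquely determined. So the circuit becomes a system of equations in $b_0=O(h\log^3h)$ bits. Fix a constant $h$ with $\binom h2\ge\alpha b_0+1$.

Take $R=\alpha s+\beta+2$ copies of this system. Require each $\pi_i$ to be a permutation, and impose
\[
 v_1=1,\qquad v_{i+1}=v_i',\quad \sigma_{i+1}=\sigma_i\quad(i<R),\qquad v_R'=\sigma_R .
\]
Append $s$ unconstrained bits, read as $x\in\{\pm1\}^s$. The solutions correspond bijectively to tuples $(\pi_1,\dots,\pi_R,x)$, and the common value of the $\sigma_i$ is $\sigma=\prod_i\sgn(\pi_i)$. When the bits are listed copy by copy, the system is $2b_0$-narrow. Both $B=Rb_0+s$ and $d=\alpha B+\beta$ are even, and
\[
 R\tbinom h2\ge\alpha Rb_0+R>d .
\]

\emph{The form $\ell$.} Let $\tau=\sum_iw_i-2T$, so that $S$ counts the $x$ with $\tau+w\cdot x=0$. Put $\Theta=\sum_i\theta(\pi_i)$ and $\Lambda=Rh^3+1$, and define
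\[
 \ell=\sigma(\Lambda\tau+1)-\sigma\Theta+\Lambda\,w\cdot x .
\]
This is an affine form in the bits, because each $\sigma\theta(\pi_i)$ is available in binary. Let $\Psi$ be the sum of $\ell^d$ over the solutions with $\sigma=-1$. Lemma~\ref{dp} computes it, after we add that equation to the list.

Since $d$ is even, $\ell_+^d=\ell^d-(-\ell)_+^d$. Use this identity on the solutions with $\sigma=-1$, and replace $x$ by $-x$ in the subtracted terms. We obtain
\[
 \sum_{b\in\mathrm{Sol}}\ell(b)_+^d-\Psi
 =\sum_{x\in\{\pm1\}^s}\ \sum_{j=0}^{Rh^3}q_j\bigl(\Lambda(\tau+w\cdot x)+1-j\bigr)_+^d .
\]
If $\tau+w\cdot x\ge1$, every argument in the inner sum is positive, so the inner sum vanishes by \eqref{kill}. If $\tau+w\cdot x\le-1$, every term is zero. If $\tau+w\cdot x=0$, only $j=0$ contributes, and it contributes $1$. The total is $S$.
\end{proof}

\subsection{Controlling the Level}

We need a family of hyperplanes along which the probability crosses $1-\eps$, and which pass through no knot vector except $0$.

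\begin{lemma}\label{level}
Let $X_0,X_1,\dots$ be independent with a bounded density $f$ that has compact support in $[0,\infty)$ and is continuous and positive on some $(0,\eta)$. Let $\K\supseteq\{0,1\}$ be finite and let $\eps\in(0,1)$. Suppose that $\eps\ne1/2$ or that $f$ is not symmetric. Then there are an odd $a$, a vector $\mu\in\Q^a$ and an interval $I=[\lambda_-,\lambda_+]$ with rational ends such that the forms $V_\lambda(x)=\lambda x_0-\sum_{i=1}^a\mu_ix_i$ satisfy
\begin{enumerate}
\item[(i)] $\Pr[V_{\lambda_-}(X)\ge0]<1-\eps<\Pr[V_{\lambda_+}(X)\ge0]$;
\item[(ii)] $V_\lambda(\kappa)\ne0$ for all $\lambda\in I$ and all $\kappa\in\K^{a+1}\setminus\{0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take an odd $a\ge3$. Let $U\subset\R^a$ be the open set of vectors having both a positive and a negative entry. Every point of $U$ can be moved within $U$, parallel to $(1,\dots,1)$, to the connected set $\{\mu\ne0:\sum_i\mu_i=0\}$. So $U$ is connected.

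For $\mu\in U$, let $F_\mu$ be the distribution function of $\sum_{i=1}^a\mu_iX_i$. We claim that $F_\mu(t)$ is $C^1$ in $(\mu,t)$. Its distributional derivative in $t$ is the convolution $f_\mu$ of the laws of the $\mu_iX_i$. Its derivative in $\mu_i$ is minus the same convolution, with $f(x)\,dx$ replaced by $xf(x)\,dx$ for the $i$th variable. Near any point of $U$, two factors of each convolution have densities that vary continuously in $L^2$. Their convolution is uniformly continuous and varies continuously in the supremum norm. The other factors are finite measures that vary weakly continuously. So all these derivatives are jointly continuous, which proves the claim.

The hyperplane $\mu\cdot x=0$ meets $(0,\eta)^a$, so $f_\mu$ is positive near $0$. Therefore $\Pr[V_\lambda(X)\ge0]=\E F_\mu(\lambda X_0)$ has derivative $\E[X_0f_\mu(\lambda X_0)]>0$ in $\lambda$. It tends to $0$ and $1$ as $\lambda$ tends to $-\infty$ and $+\infty$. Hence it equals $1-\eps$ at a unique point $\lambda(\mu)$, and this point is a $C^1$ function of $\mu\in U$.

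Let $\mathcal L$ be the finite set of linear forms $\mu\mapsto\sum_{i\ge1}\mu_i\kappa_i/\kappa_0$, where $\kappa\in\K^{a+1}$ and $\kappa_0\ne0$. Suppose that, for some $a$ and $\mu$, the number $\lambda(\mu)$ differs from $L(\mu)$ for all $L\in\mathcal L$. This is an open condition. So we may take $\mu$ rational, with $\mu\cdot\kappa'\ne0$ for all nonzero $\kappa'\in\K^a$. A small interval around $\lambda(\mu)$ then satisfies (i) and (ii).

It remains to exclude the possibility that, for every odd $a\ge3$ and every $\mu\in U$, we have $\lambda(\mu)=L(\mu)$ for some $L\in\mathcal L$. Outside finitely many hyperplanes, distinct forms in $\mathcal L$ take distinct values, so there $\lambda$ agrees locally with one of them. The continuous map $\nabla\lambda$ thus takes finitely many values on a dense subset of the connected set $U$. It is therefore constant, and $\lambda$ is linear. Since $\lambda$ is invariant under permuting coordinates, it is a multiple of $\sum_i\mu_i$. Consequently
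\begin{equation}\label{median}
 \Pr\Bigl[\sum_i\mu_iX_i\le0\Bigr]=1-\eps\qquad\text{whenever $\mu\ne0$ and }\sum_i\mu_i=0,
\end{equation}
for any number of variables, since we may pad with zeros. Taking $\mu=(1,-1)$ gives $\eps=1/2$.

Now fix a real $t$ and apply \eqref{median} to
\[
 \frac{\sum_{i=1}^N(X_i-X_{N+i})}{\sqrt{2N\operatorname{Var}X_0}}-t\Bigl(X_0-\frac1N\sum_{i=1}^NX_{2N+i}\Bigr).
\]
As $N\to\infty$, the central limit theorem and the law of large numbers give $\E\,\Phi(t(X_0-\E X_0))=1/2$, where $\Phi$ is the standard normal distribution function. The function $\Phi$ is entire and all its odd Taylor coefficients at $0$ are nonzero. So all odd central moments of $X_0$ vanish. As $X_0$ is bounded, it is symmetric. This contradicts the hypothesis.
\end{proof}

\subsection{Building the Classifier}

\begin{proposition}\label{hard}
Fix a spline density $f$ and a rational $\eps\in(0,1)$, with $\eps\ne1/2$ or $f$ not symmetric. Then $\eps$-robustness of linear classifiers with noise density $f$ is PP-hard. The reduction also outputs a rational $\delta>0$ with $|\rho-(1-\eps)|\ge\delta$.
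\end{proposition}
\begin{proof}
Take $a,\mu,I$ from Lemma~\ref{level}. They depend only on $f$ and $\eps$. By (ii), $0\notin I$ and no $\mu_i$ is zero. Apply Lemma~\ref{powers} with $\alpha=\alpha_0+\alpha_1$ and $\beta=(a+1)\alpha_0$.

The classifier has $n=a+1+2B$ inputs, ordered as $x_0,\dots,x_a,y_1,y_1',\dots,y_B,y_B'$. Its score is
\begin{equation}\label{score}
 g_\lambda=\ell(y)+\sum_{l=1}^eM^lE_l(y)+\sum_{i=1}^BM^{e+i}(1-y_i-y_i')+M^{e+B+1}V_\lambda(x),
\end{equation}
where $M$ is a large integer and $\lambda\in I$. Call the forms that multiply the positive powers of $M$ the \emph{selectors}. Let $\rho(\lambda)=\Pr[g_\lambda(X)\ge0]$, and let $-c_i$ be the coefficient of the $i$th input in $g_\lambda$.

Until $M$ is chosen, constants and bounds written $2^{\poly}$ are independent of $M$ and $\lambda$. The polynomials are in the length of the subset sum instance. Let $H=2^{\poly}$ bound $1$, the coefficients of $\ell$, and the values of $|\ell|$ on $[0,\max\K]^B$. Every requirement on $M$ below has the form $M\ge2^{\poly}$.

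\emph{Step 1: knot vectors with a nonzero selector.} On $\K^n$ the selectors are bounded by a constant, and their nonzero values are bounded away from zero by a constant. For $V_\lambda$ this follows from (ii) and compactness of $I$. So for large $M$, the sign of $g_\lambda(\kappa)$ is the sign of the last nonzero selector.

If that sign is negative, $\kappa$ contributes nothing to \eqref{formula}. Let $\rho_0(\lambda)$ be the total contribution of the vectors for which it is positive. The selectors form an $O(1)$-narrow list. Apply Lemma~\ref{dp} with $A_{i,\kappa}(u)=\sum_jJ_{\kappa,j}(u/c_i)^j$. For each $D\le n(\deg f+1)$, extract the coefficient of $u^D$ and divide it by $D!$. The sum of these numbers is $\rho_0(\lambda)$. Thus $\rho_0(\lambda)$ is computable exactly in polynomial time for rational $\lambda$.

\emph{Step 2: knot vectors with all selectors zero.} By (ii), such a vector has $x=0$. Every knot is either $0$ or at least $1$, so each pair $(y_i,y_i')$ is $(0,1)$ or $(1,0)$. These vectors therefore correspond bijectively to the points $b\in\mathrm{Sol}$, and $g_\lambda(\kappa)=\ell(b)$.

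Fix such a $\kappa$ and put $j_i^*=\alpha_{\kappa_i}$. Only indices $j\ge j^*$ contribute to \eqref{formula}, and $|j^*|=\alpha B+\beta=d$. The two numbers $c_{i'}$ belonging to $y_i$ and $y_i'$ are both $M^{e+i}(1+O(1/M))$. Hence the term $j=j^*$ equals $\gamma(\lambda)(1+O(d/M))\,\ell(b)_+^d$, where
\[
 \gamma(\lambda)=\frac1{d!}\ \prod_{i=1}^{a+1}\frac{J_{0,\alpha_0}}{c_i^{\alpha_0}}\ \prod_{i=1}^B\frac{J_{0,\alpha_0}J_{1,\alpha_1}}{M^{(e+i)\alpha}} .
\]
This number is nonzero and does not depend on $b$. Since $B$ is even and $0\notin I$, its sign depends neither on the instance nor on $\lambda$.

For the other terms, use \eqref{constants} and $\prod_ij_i!\le|j|!$. Term $j$ has absolute value at most $\prod_i(CH/|c_i|)^{j_i}$. All $|c_i|$ are at least $M$, so the terms with $j\ne j^*$ sum in absolute value to at most
\[
 (CH)^d\prod_i|c_i|^{-j_i^*}\Bigl(\bigl(1-CH/M\bigr)^{-n}-1\Bigr)
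 \le (CH)^d\cdot2\,d!\,C^n|\gamma(\lambda)|\cdot\frac{2nCH}{M}.
\]
Now sum over the at most $2^B$ solutions and use Lemma~\ref{powers}. This gives
\begin{equation}\label{signal}
 \rho(\lambda)=\rho_0(\lambda)+\gamma(\lambda)\bigl(\Psi+S+\xi(\lambda)\bigr),\qquad|\xi(\lambda)|\le2^{\poly}/M .
\end{equation}

\emph{Step 3: choosing $M$ and $\lambda$.} The function
\[
 \tilde\rho(\lambda)=\rho_0(\lambda)+\gamma(\lambda)(\Psi+K-\tfrac12)
\]
is computable in polynomial time. Since $|\gamma|\le2^{\poly}/M$, it differs from $\rho(\lambda)$ by at most $2^{\poly}/M$. On the support of the noise, $g_\lambda/M^{e+B+1}=V_\lambda+O(1/M)$. The density of $V_\lambda(X)$ is bounded uniformly on $I$, so $\rho(\lambda)=\Pr[V_\lambda(X)\ge0]+O(1/M)$. By (i), we can fix $M=2^{\poly}$ so large that $|\xi|\le1/8$ on $I$ and
\[
 \tilde\rho(\lambda_-)<1-\eps<\tilde\rho(\lambda_+).
\]

Put $\delta=\frac14\min_I|\gamma|$. The minimum is attained at an end of $I$, and $\delta\ge2^{-\poly}$. The function $\tilde\rho$ is a sum of $2^{\poly}$ Laurent polynomials in $\lambda$, each of polynomial degree with coefficients at most $2^{\poly}$. As $0\notin I$, it is $2^{\poly}$-Lipschitz on $I$. Polynomially many bisection steps therefore find a rational $\lambda\in I$ with $|\tilde\rho(\lambda)-(1-\eps)|\le\delta/2$. For this $\lambda$, equation \eqref{signal} becomes
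\[
 \rho(\lambda)-(1-\eps)=\gamma(\lambda)\bigl(S-K+\tfrac12+\xi'\bigr),\qquad|\xi'|\le\tfrac14 .
\]
The right side has absolute value at least $\delta$. If $\gamma>0$, the classifier is $\eps$-robust exactly when $S\ge K$. If $\gamma<0$, it is $\eps$-robust exactly when $S<K$. The same alternative holds for all instances, and both questions are PP-complete.
\end{proof}

\section{Algorithms}\label{algs}

Consider a linear classifier and noise that is symmetric about the origin. Constant scores and trivial label sets are immediate. So we may assume $\rho=\Pr[b+w\cdot X\ge0]$ with $w\ne0$.

\subsection{Symmetric Noise at $\eps=1/2$}\label{easy}

By symmetry, $\rho>1/2$ holds exactly when $b>0$ and the support of $w\cdot X$ meets $(-b,b)$. For uniform noise this just says $b>0$.

For a general symmetric spline density, that support is the Minkowski sum of the sets $w_i\operatorname{supp}f$. Add these sets one at a time, starting with a largest $|w_i|$ and merging overlapping intervals. Every component of every partial sum has length at least a constant times $\|w\|_\infty$. The partial sum lies in an interval of length $O(n\|w\|_\infty)$, so it has $O(n)$ components. The algorithm thus runs in polynomial time, which proves the tractable case of Theorem~\ref{main}.

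\subsection{The $\ell_1$ and $\ell_2$ Balls}

Classical formulas show that the choice $p=\infty$ matters in Theorem~\ref{main}.

\begin{proposition}\label{norms}
For $\mathbb D=\R$ and $p\in\{1,2\}$, $\eps$-robustness of linear classifiers is in P, even when $\eps$ is part of the input.
\end{proposition}
\begin{proof}
Let $p=1$. By symmetry it suffices to compute $\Pr[w\cdot X>t]$ for $t>0$ and $w\ge0$. If a linear form takes distinct values $y_0,\dots,y_n$ at the vertices of a simplex, it exceeds $t$ on the fraction $\sum_i(y_i-t)_+^n/\prod_{j\ne i}(y_i-y_j)$ of that simplex \cite{CS}. For distinct positive $w_i$, averaging over the $2^n$ orthants of the unit ball gives
\[
 \Pr[w\cdot X>t]=\sum_{i=1}^n\frac{w_i^{n-2}(w_i-t)_+^n}{2\prod_{j\ne i}(w_i^2-w_j^2)} .
\]
In general, replace $w_i$ by $w_i+i\zeta$. For small $\zeta>0$ the right side is an explicit rational function of $\zeta$ of polynomial size. Its limit at $0$ is the answer and can be computed exactly.

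Let $p=2$ and $t=b/\|w\|_2$. We may assume $|t|<1$. Then $\rho=\frac12+I_n(t)/(2I_n(1))$, where $I_n(t)=\int_0^t(1-u^2)^{(n-1)/2}du$. We have
\[
 I_0(t)=\arcsin t,\qquad I_1(t)=t,\qquad nI_n(t)=t(1-t^2)^{(n-1)/2}+(n-1)I_{n-2}(t).
\]
For odd $n$ we only need to compare a rational with a rational multiple of $t$, and $t^2$ is rational. For even $n$ we need the sign of $A=\arcsin t+q\,t\sqrt{1-t^2}-(\frac12-\eps)\pi$, where $q$ is a rational computable in polynomial time. Here
\[
 \mathrm iA=\mathrm i\,q\,t\sqrt{1-t^2}+\log\bigl(\sqrt{1-t^2}+\mathrm it\bigr)-(\tfrac12-\eps)\log(-1).
\]
By Baker's theorem \cite[Theorem 1]{Baker}, if $u_0,u_1,u_2$ and $z_1,z_2\ne0$ are algebraic numbers of bounded degree and height at most $H\ge4$, then $u_0+u_1\log z_1+u_2\log z_2$, with principal logarithms, is either zero or of modulus at least $\exp(-(\log H)^{O(1)})$. So $A=0$ or $|A|\ge2^{-\poly}$, and polynomially many digits of $A$ determine its sign.
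\end{proof}

\section{Extensions}\label{ext}

\subsection{One More Neuron or Label}

Proposition~\ref{hard} gives hardness for all $k\ge0$ and $m\ge2$, since we can add unused neurons and outputs that never win. The only hardness cases of Theorem~\ref{main} left are those with $\eps=1/2$ and either $k\ge1$ or $m\ge3$.

Take the score $g$ that Proposition~\ref{hard} produces for $\eps=1/4$, so that $|\rho-3/4|\ge\delta$. Add an input $z$. By bisection, find a rational $t$ with $|\Pr[z\le t]-2/3|\le\delta/4$.

With the three outputs $(0,-g,z-t)$, label $1$ has probability $\rho\Pr[z\le t]$. With the one-ReLU score $g-\Lambda(z-t)_+$, the probability of label $1$ exceeds this product by at most $\|f\|_\infty\max|g|/\Lambda$, the maximum being over the support of the noise. A suitable $\Lambda=2^{\poly}$ makes this at most $\delta/4$.

In both constructions the new probability is within $\delta/2$ of $2\rho/3$, while $|2\rho/3-1/2|\ge2\delta/3$. So it exceeds $1/2$ exactly when $\rho>3/4$. Together with Section~\ref{easy} and Appendix~\ref{member}, this proves Theorem~\ref{main}.

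\subsection{Truncated Gaussian Noise}

Under standard Gaussian noise a linear classifier has $\rho=\Phi(b/\|w\|_2)$. Truncating the noise, however far out, changes the picture.

\begin{corollary}\label{gauss}
Fix rationals $u<v$ and $\eps\in(0,1)$, with $\eps\ne1/2$ or $u\ne-v$. With standard Gaussian noise conditioned on $[u,v]$ in each coordinate, $\eps$-robustness of linear classifiers is PP-hard.
\end{corollary}
\begin{proof}
After rescaling to $[0,1]$, the density $f$ is proportional to $e^{P(x)}$ for a rational quadratic $P$ with $P(0)=0$. It is symmetric only if $u=-v$. Apply Lemma~\ref{level} to $f$ with $\K=\{0,1\}$.

Let $f_N$ be the degree-$N$ Taylor polynomial of $e^P$, restricted to $[0,1]$ and normalized. For all large $N$ it is a spline density with $\alpha_0=\alpha_1=1$ and $\|f-f_N\|_1\le2^{-N}$. These polynomials are uniformly bounded on the complex disc $|x|\le2$, and they converge to positive values at $0$ and $1$. By Cauchy's estimates, \eqref{constants} holds with one constant $C$ for all large $N$. The inequalities (i) also hold for $f_N$, with slack independent of $N$.

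Run the proof of Proposition~\ref{hard} for $f_N$ with these $a,\mu,I$. The choice of $M$, the sign of $\gamma$ and the bound $\delta\ge2^{-\poly}$ do not depend on $N$. The degree enters only through Lemma~\ref{dp} and the number of bisection steps, and the running time is polynomial in $N$. Choose $N$ polynomial with $n2^{-N}<\delta$. Replacing $f_N$ by $f$ changes $\rho$ by less than $\delta$, so it preserves the answer.
\end{proof}

\section{Related Work}

The problem and the theorem that we strengthen are due to Huang et al.\ \cite{Huang}. Marzari et al.\ \cite{Marzari} proved that counting the unsafe inputs of a network on a discretized domain is \#P-complete. Bournez, Cohen, Cohen and Wurm \cite[Theorem 4.16]{BCCW} proved PP-completeness of a majority problem over a finite input set for ReLU networks of width three. In all these reductions the number of neurons grows with the instance.

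For a single halfspace, the closest results are the \#P-hardness of its volume in the cube \cite{DF} and the theorem of Haase and Kiefer \cite{HK} that the $K$th largest subset problem is PP-complete under Turing reductions. Both reductions make many queries. We take from \cite{DF} the idea of reading a count from the top coefficient of a piecewise polynomial volume, and from \cite{HK} the use of two adjacent thresholds in the discrete case. We know of no earlier many-one hardness result for the volume of one halfspace in the cube, even with the threshold in the input. Deterministic approximation schemes for such volumes are known \cite{LS,Gunluk}.

On the side of upper bounds, Lawrence \cite{Lawrence} showed that the volume of a rational polytope can have exponential bit length. Myrisiotis \cite{Myr} proved that exactly comparing the continuous squared risk of ReLU networks with a threshold is complete for rational weighted counting. Meiburg \cite{Meiburg} places that class in $\mathrm{BPP}^{\mathrm{PP}}$. Membership in PP is therefore not automatic for real inputs, and our proof uses the bounds on $k$ and $m$.

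\section{Conclusion}

The PP-hardness of $\eps$-robustness needs neither hidden neurons, nor discrete inputs, nor a specially chosen $\eps$. For spline noise and a fixed number of neurons and labels, the only case that escapes it is the median of a linear score under symmetric noise. Our hard instances have weights of polynomial bit length and probabilities exponentially close to $1-\eps$. They are thus consistent with the statistical test of \cite{Huang}, which assumes a gap. We have not classified real $\ell_1$ and $\ell_2$ balls beyond linear classifiers, and we do not claim membership in PP for real inputs when the number of neurons is unbounded.

\begin{thebibliography}{99}
\bibitem{AW} S. Akmal and R. Williams. MAJORITY-3SAT (and related problems) in polynomial time. FOCS 2021.
\bibitem{Baker} A. Baker. The theory of linear forms in logarithms. In \emph{Transcendence Theory: Advances and Applications}, Academic Press, 1977.
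\bibitem{Batcher} K. E. Batcher. Sorting networks and their applications. AFIPS Spring Joint Computer Conference, 1968.
\bibitem{BCCW} O. Bournez, J. Cohen, L. Cohen and A. Wurm. Fractal gadgets for neural networks: the complexity of the narrow regime. arXiv:2610.06092, 2026.
\bibitem{CS} H. B. Curry and I. J. Schoenberg. On P\'olya frequency functions IV: the fundamental spline functions and their limits. \emph{J. Analyse Math.} 17, 1966.
\bibitem{DF} M. E. Dyer and A. M. Frieze. On the complexity of computing the volume of a polyhedron. \emph{SIAM J. Comput.} 17(5):967--974, 1988.
\bibitem{Gunluk} K. Gunluk. Deterministic volume estimation of truncated hypercubes. arXiv:2605.19809, 2026.
\bibitem{HK} C. Haase and S. Kiefer. The complexity of the $K$th largest subset problem and related problems. arXiv:1501.06729, 2015.
\bibitem{Huang} P. Huang, Y. Yang, M. Liu, F. Jia, F. Ma and J. Zhang. $\eps$-weakened robustness of deep neural networks. arXiv:2110.15764, 2021.
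\bibitem{Lawrence} J. Lawrence. Polytope volume computation. \emph{Math. Comp.} 57, 1991.
\bibitem{LS} J. Li and T. Shi. A fully polynomial-time approximation scheme for approximating a sum of random variables. arXiv:1303.6071, 2013.
\bibitem{MM} J.-L. Marichal and M. J. Mossinghoff. Slices, slabs, and sections of the unit hypercube. arXiv:math/0607715, 2006.
\bibitem{Marzari} L. Marzari, D. Corsi, F. Cicalese and A. Farinelli. The \#DNN-Verification problem: counting unsafe inputs for deep neural networks. arXiv:2301.07068, 2023.
\bibitem{Meiburg} A. Meiburg. $\exists\R\subseteq\mathsf{CH}$. arXiv:2610.10514, 2026.
\bibitem{Myr} D. Myrisiotis. The complexity of ReLU network synthesis from a parameter multiset. arXiv:2611.04074, 2026.
\end{thebibliography}

\appendix
\section{Appendices}

\subsection{Membership in PP}\label{member}

Fix $k$, $m$, $\eps$ and a spline density $f$. Split $\R^n$ according to the activation pattern and the predicted label. This gives at most $2^km$ polyhedra. Each is defined by at most $k+m$ strict or weak inequalities with integer coefficients of polynomial length.

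\emph{A common denominator.} The coefficient matrices have boundedly many rows, so they have polynomially many minors. Let $\Delta$ be the product of the absolute values of all nonzero minors, multiplied by a common denominator of the knots. Intersect one of the polyhedra with a box whose sides are intervals between consecutive knots. By Cramer's rule, the closure has all its vertices in $\Delta^{-1}\Z^n$. If it has positive volume, it has a triangulation using only those vertices.

On that box the joint density is a polynomial of degree at most $Dn$ with coefficients in $q^{-n}\Z$, for constants $D$ and $q$. Map each simplex to the standard simplex, on which the monomial $\prod_iy_i^{j_i}$ has integral $\prod_ij_i!/(n+|j|)!$. It follows that $\rho$ is an integer multiple of $1/N$, where
\[
 N=q^n\Delta^{(D+1)n}\bigl((D+1)n\bigr)!
\]
is computable in polynomial time. Multiply $N$ by the denominator of $\eps$. Then either $\rho\le1-\eps$ or $\rho\ge1-\eps+1/N$.

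\emph{Counting.} Cover the support by a grid of rational mesh $h$ aligned with the knots. Let $\rho'$ be the total probability of the cells whose centres receive a label in $\Omega$. A point $x$ can be labelled differently from its cell centre only if $|c\cdot x-t|\le h\|c\|_1$ for one of the $O(1)$ hyperplanes $c\cdot x=t$, $c\neq0$, that define the polyhedra. Conditioning on all coordinates except one with largest $|c_i|$ bounds the probability of each such event by $2nh\|f\|_\infty$. So some $h=2^{-\poly}$ gives $|\rho-\rho'|\le1/(3N)$.

The cell probabilities are nonnegative and computable in polynomial time, and they have a common denominator of polynomial length. Thus $\rho'$ is a \#P function divided by a polynomial-time computable integer. The network is $\eps$-robust exactly when $\rho'>1-\eps+1/(2N)$, and this is a PP predicate. \qed

\subsection{Complexity Proof for the Counting Measure}

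\begin{proof}[Proof of Theorem~\ref{grid}]
The ball is a product of integer intervals, and the network can be evaluated in polynomial time. So the problem is in PP, as in \cite{Huang}. For hardness take $x_*=0$ and $r=1$, which makes the inputs independent fair bits.

Given a subset sum instance, use $2s$ bits to form
\[
 L=2^s\sum_{i=1}^sw_ix_i+\sum_{i=0}^{s-1}2^iu_i .
\]
For a half-integer $y$ let $P(y)=\Pr[L<y]$. Complementing all bits shows that $P(L_{\max}-y)=1-P(y)$. Also $\Pr[L=2^sT]=S/4^s$, and $P(K'-\frac12)=K'/4^s$ for integers $0\le K'\le2^s$. Hence the thresholds
\[
 y_1=2^sT-\tfrac12,\qquad y_2=L_{\max}-2^sT-\tfrac12,\qquad y_3=K'-\tfrac12
\]
satisfy $P(y_1)+P(y_2)+P(y_3)=1+(K'-S)/4^s$.

With three more bits and an integer $M>L_{\max}+\sum_j|y_j|$, put
\[
 g=M(z_1+z_2+z_3-1)+L-\sum_{j=1}^3y_jz_j .
\]
This score is negative when $z=0$, equals $L-y_j$ when only $z_j$ is $1$, and is positive otherwise. It never vanishes, and
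\[
 \Pr[g<0]=\frac14+\frac{K'-S}{8\cdot4^s}.
\]
With $K'=K-1$, the score $g$ is $\frac14$-robust exactly when $S\ge K$. With $K'=K$, the score $-g$ is $\frac34$-robust exactly when $S<K$.

Every dyadic $\eps\ne1/2$ in $(0,1)$ can be written as $(j+\eps_0)/2^b$, with $\eps_0\in\{\frac14,\frac34\}$ and integers $b\ge0$ and $0\le j<2^b$. Let $g_0$ be the score just built for $\eps_0$. Add $b$ bits encoding an integer $Z\in[0,2^b)$, and take $M'>\max|g_0|$. The score $M'(Z-j)+g_0$ fails with probability $(j+\Pr[g_0<0])/2^b$. This proves hardness for $\eps$.

For $\eps=1/2$, note that the event $z_1=z_2=1$ has probability $1/4$ and is disjoint from $\{g<0\}$. We can make it a failure as well, either with the three outputs $(0,-g,z_1+z_2-1)$ or with the one-ReLU score $g-M'(z_1+z_2-1)_+$, where $M'>\max|g|$. With $K'=K-1$, both networks are $\frac12$-robust exactly when $S\ge K$.

Finally let $(k,m,\eps)=(0,2,1/2)$. Write $\bar x$ for the reflection of $x$ in the centre of the box $B_\infty(x_*,r)\cap\mathbb D^n$. The accepted and rejected regions of $\R^n$ are both convex. So there cannot be one pair $\{x,\bar x\}$ that is entirely accepted and another that is entirely rejected, since the centre would lie in both regions. It follows that $\rho>1/2$ exactly when some pair, possibly with $x=\bar x$, is entirely accepted. This is an NP condition. For Boolean inputs and the score $2w\cdot x-\sum_iw_i$ it is the NP-complete Partition problem.
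\end{proof}

\end{document}
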